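# A Short Correctness Proof for the Inference of Inversion Transduction Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Clark's theorem that the transductions with a finite kernel are identifiable in the limit by a distributional learner with polynomial update time. Two applications of one lemma replace the original case analysis. The statement needs a small correction: the algorithm as printed tests only its newest example, and we show that it can then fail on a target with two elements. If it tests all stored positive examples, it learns the whole class from every presentation. The same proof shows that the printed algorithm converges on every such target, misses at most finitely many pairs, and is exact when every positive example recurs infinitely often.

## 1. Introduction

A transduction is a function from strings to strings, and a basic learning problem is to recover one from examples of its behaviour. Oncina et al. (1993) solved this problem for subsequential functions. Those functions can do little to rearrange their input, whereas translation often exchanges phrases of unbounded length. The inversion transduction grammars (ITGs) of Wu (1997) describe such exchanges.

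Clark (2011) carried distributional learning (Clark & Eyraud, 2007) over to ITGs. His learner cuts nonterminals out of the examples, proposes rules over them, and drops the rules that the data contradict. His Theorem 1 states that it identifies in the limit the class $\mathcal T_{fk}$ of transductions with a finite kernel. The proof follows the learner through three kinds of hypothesis: correct ones, those that are too small, and those that contain invalid rules.

In this paper we prove the theorem without classifying hypotheses. Over any *fixed* finite set of nonterminals, the rules selected from the data are eventually exactly the valid ones. Applied to a kernel, this fact shows that the learner stops adding nonterminals. Applied to the nonterminals with which it stops, it shows that the learner converges.

The argument also exposes an error. Read literally, Clark's Theorem 1 is false, because an example may be accepted through an invalid rule and never be examined again (Proposition 2). Changing one line of the algorithm restores the theorem, with the same class, learning model and hypothesis construction. We treat the printed and corrected algorithms together and assume none of Clark's lemmas. Section 7 compares the proofs and records what is borrowed.

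## 2. Definitions

Fix finite non-empty alphabets $\Sigma$ and $\Delta$, and write $\lambda$ for the empty string. A *biword* is an element of $\Sigma^*\times\Delta^*$; its components are its *input* and *output*. A *transduction* $T$ is a partial function from $\Sigma^*$ to $\Delta^*$, viewed as a set of biwords. Its *completion* $T'$ is the total function obtained by adding the pair $(a,0)$ for each $a$ outside its domain, where $0$ is a new symbol.

A *bicontext* is an element of $\Sigma^*\times\Sigma^*\times\Delta^*\times\Delta^*$. We use three operations:

$$
\begin{aligned}
(a,m)\oplus(b,n)&=(ab,mn),\\
(a,m)\ominus(b,n)&=(ab,nm),\\
(a,b,m,n)\odot(c,o)&=(acb,mon).
\end{aligned}
$$

The symbol $\circ$ stands for either $\oplus$ or $\ominus$. A biword $u$ is a *factor* of $x$ if $x=C\odot u$ for some bicontext $C$.

An ITG $G$ has finitely many nonterminals, among them a start symbol $S$. It has finitely many *terminal* rules $A\to u$, where $u$ is a biword, and *branching* rules $A\to B\circ C$. The two kinds of branching rule are often written $A\to[BC]$ and $A\to\langle BC\rangle$. The sets $L(G,A)$ of biwords derived from the nonterminals form the least family such that

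- $u\in L(G,A)$ for each rule $A\to u$;
- $L(G,B)\circ L(G,C)\subseteq L(G,A)$ for each rule $A\to B\circ C$.

The grammar generates the relation $T(G)=L(G,S)$. In a derivation tree, the biword derived at any node is a factor of the one derived at the root.

As a running example, take the function $T_{rev}$ that reverses strings over $\{a,b\}$. It is generated by $S\to S\ominus S$ together with $S\to(c,c)$ for $c\in\{\lambda,a,b\}$.

## 3. Principles

Fix a target $T$. Following Clark, we use two kinds of nonterminal, each with an intended set of biwords.

- A *primal* nonterminal $\|u\|$ is named by a biword $u$, and $I(\|u\|)=\{u\}$.
- A *dual* nonterminal $A$ is a bicontext, and $I(A)=\{u : A\odot u\in T\}$.

The start symbol is $S=(\lambda,\lambda,\lambda,\lambda)$, so $I(S)=T$. Every set of nonterminals below is understood to contain $S$.

The *candidate rules* over a finite set $V$ of nonterminals are:

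- $\|u\|\to u$, for $\|u\|\in V$;
- $A\to u$, for dual $A\in V$ and $\|u\|\in V$;
- $A\to B\circ C$, for dual $A\in V$ and $B,C\in V$ not both primal.

A terminal rule $A\to u$ is *valid* if $u\in I(A)$. A branching rule $A\to B\circ C$ is *valid* if $I(B)\circ I(C)\subseteq I(A)$. For instance, the four rules given for $T_{rev}$ are valid for that target. Let $G_V$ be the grammar of all valid candidates over $V$.

**Lemma 1.** *$L(G_V,A)\subseteq I(A)$ for every $A\in V$. In particular, $T(G_V)\subseteq T$.*

*Proof.* Validity says that the family $I$ satisfies the closure conditions of $G_V$, and $L(G_V,\cdot)$ is the least family that does. □

The learner has to approximate $G_V$ from data $D\subseteq T'$. Define $I_D$ as $I$ was defined, with $D$ in place of $T$. Thus $I_D(A)\subseteq I(A)$, with equality when $D=T'$.

Two pairs *conflict* if they have the same input and different outputs. The set $D$ *refutes* $A\to B\circ C$ if $A\odot(u\circ v)$ conflicts with a pair of $D$ for some $u\in I_D(B)$ and $v\in I_D(C)$. A refutation uses at most three pairs of $D$: one for each dual child and one for the conflict.

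> **Algorithm 1:** $\mathrm{Make}(V,D)$
>
> Return the grammar with nonterminals $V$ that keeps
> 1. each terminal candidate $A\to u$ with $u\in I_D(A)$;
> 2. each branching candidate that $D$ does not refute.

This is Clark's Algorithm 1. Whether a candidate is kept depends only on that candidate and on $D$. Comparing grammars by their sets of rules, we therefore have

$$
V\subseteq V'\ \Longrightarrow\ \mathrm{Make}(V,D)\subseteq\mathrm{Make}(V',D). \tag{1}
$$

**Lemma 2.** *For each finite $V$ there is a finite $W\subseteq T'$ such that $\mathrm{Make}(V,D)=G_V$ whenever $W\subseteq D\subseteq T'$.*

*Proof.* We treat the finitely many candidates one at a time. An invalid terminal rule is never kept, and $\|u\|\to u$ always is. For a valid rule $A\to u$ with $A$ dual, put $A\odot u$ into $W$.

Since $T'$ is a total function, a biword lies outside $T$ exactly when it conflicts with a pair of $T'$. So a branching rule is invalid exactly when $T'$ refutes it. A valid one is therefore refuted by no $D\subseteq T'$. For an invalid one, put into $W$ the pairs used in one refutation. □

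## 4. Algorithm

For a set $X$ of biwords, let $\mathrm{NT}(X)$ consist of $S$, all bicontexts $A$ such that $A\odot u\in X$ for some $u$, and all $\|u\|$ such that $u$ is a factor of an element of $X$. This set is finite when $X$ is.

The learner reads pairs $x_1,x_2,\dots$ from $T'$. Let $D_t=\{x_1,\dots,x_t\}$, and let $P_t$ be the set of its *positive* pairs, those with output other than $0$. At step $t$ the learner checks its previous hypothesis on a *test set* $Q_t\subseteq P_t$.

> **Algorithm 2**
>
> Start with $V_0=\{S\}$ and a grammar $G_0$ with no rules. At step $t=1,2,\dots$:
> 1. If $Q_t\subseteq T(G_{t-1})$, set $V_t=V_{t-1}$. Otherwise *refresh*: set $V_t=\mathrm{NT}(P_t)$.
> 2. Output $G_t=\mathrm{Make}(V_t,D_t)$.

The sets $V_t$ never shrink. Two choices of test set concern us:

- the *printed* version, which is Clark's Algorithm 2, has $Q_t=\{x_t\}\cap P_t$;
- the *corrected* version has $Q_t=P_t$.

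## 5. Learnable class

A finite set $K$ of nonterminals is a *kernel* for $T$ if $T(G_K)=T$. The class $\mathcal T_{fk}$ consists of the transductions that have one. By Lemma 1, it suffices to check that $T\subseteq T(G_K)$.

The learner can only find nonterminals that occur in the data, so we verify that no others are needed.

**Lemma 3.** *If $K$ is a kernel for $T$, so is $K\cap\mathrm{NT}(T)$.*

*Proof.* Take a derivation of $x\in T$ in $G_K$. If it uses a terminal rule with right side $u$, then $u$ is a factor of $x$, so $\|u\|\in\mathrm{NT}(T)$. If it uses a dual nonterminal $A$ to derive $u$, then $A\odot u\in T$ by Lemma 1, so $A\in\mathrm{NT}(T)$. Hence all its rules are valid candidates over $K\cap\mathrm{NT}(T)$. □

The next observation of Clark's indicates the extent of the class. It plays no part in the correctness proof.

**Proposition 1.** *$\mathcal T_{fk}$ contains every subsequential function, and also $T_{rev}$, which is not subsequential.*

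*Proof.* Let $T$ be computed by a complete deterministic transducer with initial state $q_0$, final outputs $\sigma(q)$, and all states reachable. Let $T_q$ be the function computed from state $q$. Choose a path from $q_0$ to $q$, empty if $q=q_0$, with input $a_q$ and output $m_q$, and put $A_q=(a_q,\lambda,m_q,\lambda)$.

Since $T(a_qc)=m_qT_q(c)$, we have $I(A_q)=T_q$. So the rule $A_q\to(\lambda,\sigma(q))$ is valid, as is $A_p\to\|(a,m)\|\oplus A_q$ for each transition from $p$ to $q$ that reads $a$ and writes $m$. These rules simulate the transducer. The nonterminals $A_q$, $\|(a,m)\|$ and $\|(\lambda,\sigma(q))\|$ thus form a kernel.

For $T_{rev}$, a kernel consists of $S$ and the $\|(c,c)\|$ with $c\in\{\lambda,a,b\}$. If $T$ is subsequential, deleting a suffix of bounded length from $T(w)$ leaves a prefix of $T(wb)$. Reversal violates this for $w=a^k$ with $k$ large. □

## 6. Correctness

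A *presentation* of $T$ is a sequence $x_1,x_2,\dots$ whose set of terms is $T'$. A learner *identifies $T$ in the limit* (Gold, 1967) if, on every presentation, its outputs are eventually one fixed grammar $G$ with $T(G)=T$.

**Theorem 1.** *Run Algorithm 2 on any presentation of any $T\in\mathcal T_{fk}$, with any test sets $Q_t\subseteq P_t$. There is a grammar $G$ such that, for all large $t$,*

$$
G_t=G\qquad\text{and}\qquad Q_t\subseteq T(G)\subseteq T .
$$

*In particular:*

*(a) The corrected version identifies every $T\in\mathcal T_{fk}$ in the limit.*

*(b) For the printed version, $T\setminus T(G)$ is finite. It is empty if every pair of $T$ is presented infinitely often.*

*Proof.* By Lemma 3, take a kernel $K\subseteq\mathrm{NT}(T)$. Every finite subset of $T'$ is eventually contained in $D_t$. So, by the finiteness of $K$ and Lemma 2, there is an $s$ such that

$$
K\subseteq\mathrm{NT}(P_t)\quad\text{and}\quad\mathrm{Make}(K,D_t)=G_K\qquad\text{for all }t\ge s .
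$$

A refresh at a step $r\ge s$ gives $K\subseteq V_t$ for all $t\ge r$. By (1), each of these $G_t$ contains $G_K$ and so generates every pair of $T$. No later test can fail. Hence there is at most one refresh from step $s$ on.

It follows that $V_t$ is eventually a fixed finite set $V$. By Lemma 2 again, $G_t=G_V$ for all large $t$. Put $G=G_V$. Lemma 1 gives $T(G)\subseteq T$, and since refreshes have ceased, $Q_t\subseteq T(G)$ for all large $t$.

For (a), every pair of $T$ lies in $P_t$ for all large $t$. For (b), the pairs of $T\setminus T(G)$ can occur only within a fixed finite initial segment of the presentation. □

Part (b) offers a second repair, which leaves the printed code untouched: on receiving $x_t$, feed it all of $x_1,\dots,x_t$. Some repair is necessary.

**Proposition 2.** *The printed version does not identify $\mathcal T_{fk}$ in the limit.*

*Proof.* Let $\Sigma=\{a\}$, write $u_k=(a^k,\lambda)$, and take $T=\{u_1,u_4\}$. This has the kernel $\{S,\|u_1\|,\|u_4\|\}$. Present $u_1$, then $u_4$, then the pairs $(a^k,0)$ for $k\notin\{1,4\}$. The first step refreshes, giving

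$$
V_1=\{\,S,\ (a,\lambda,\lambda,\lambda),\ (\lambda,a,\lambda,\lambda),\ \|u_0\|,\ \|u_1\|\,\}.
$$

The grammar $G_1$ contains $S\to u_1$. It also contains $S\to S\oplus S$, since $I_{D_1}(S)=\{u_1\}$ and the input $aa$ has not been seen. So $u_4$ passes the test at step 2. No positive pair follows, so there is no further refresh, and by Lemma 2 the learner converges to $G_{V_1}$.

Suppose that $G_{V_1}$ derives $u_4$. Its terminal rules produce only $u_0$ and $u_1$, so a lowest node of the derivation with input length at least $2$ derives exactly $u_2$. But the intended sets of the five nonterminals are

$$
\{u_1,u_4\},\quad\{u_0,u_3\},\quad\{u_0,u_3\},\quad\{u_0\},\quad\{u_1\}.
$$

None contains $u_2$, contradicting Lemma 1. □

Both versions have polynomial update time. Let $n$ be $t$ plus the total length of the first $t$ examples. A factorisation of a biword is fixed by four cut points, so $|V_t|=O(n^4)$. There are $O(|V_t|^3)$ candidates, and each is decided by inspecting at most $t^3$ triples of examples. Each of the at most $t$ tests $x\in T(G_{t-1})$ is decided by applying the closure conditions of Section 2, restricted to the $O(n^4)$ factors of $x$, until nothing changes.

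The proof also counts the examples that matter. The set $W$ of Lemma 2 has $O(|V|^3)$ elements. So once a certain set of $O(|K|^3)$ examples has appeared, at most one refresh remains. After the last refresh, a certain set of $O(|V|^3)$ examples fixes the grammar. This is Clark's informal two-stage bound, measured in numbers of examples; we make no claim about their lengths.

## 7. Discussion

The only earlier proof of this theorem that we know of is Clark's. It first proves a separate convergence lemma for a learner that already holds a kernel. It then waits until the data contain a kernel and distinguishes three cases for the current hypothesis. The third case divides again, repeats the elimination argument, and returns to the other cases or to the lemma.

That route relies on three assertions about intermediate hypotheses:

1. A hypothesis whose nonterminals form a kernel generates all of $T$.
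2. A correct hypothesis with only valid rules never changes.
3. If a hypothesis with only valid rules is too small, a later example will force a refresh.

The first two are not justified as they stand, because Algorithm 1 withholds a valid terminal rule until its example arrives. The third is false for the printed algorithm, by Proposition 2.

Our proof needs none of these assertions, nor the separate convergence lemma, nor the cases. The saving comes from applying Lemma 2 to the auxiliary grammar $\mathrm{Make}(K,D_t)$. That grammar stabilises whatever the learner does, and (1) places it inside every hypothesis that follows a late refresh.

The nonterminals, the class, the algorithms and refutation by triples are due to Clark (2011), as is the content of Lemma 1 and Proposition 1. Lemma 2 is his elimination argument, extended to terminal rules and separated from the run of the learner. The proof of Lemma 1 is the usual least fixed point argument; see Kanazawa and Yoshinaka (2017) for this viewpoint in distributional learning.

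Testing all stored positive examples is standard among distributional learners with membership queries. So is the broad plan of showing that first the nonterminals and then the rules settle (Yoshinaka, 2015; Kanazawa & Yoshinaka, 2023; for graph languages, Shoudai et al., 2026). We claim neither idea. Those learners can confirm a terminal rule at once by a query, so the delay that Lemma 2 absorbs does not arise for them. Leiß (2014) found and corrected a failure in a different algorithm of Clark's, for context-free grammars with the finite context property. Presentations in which every example recurs infinitely often are the fat texts of Osherson et al. (1986).

What this paper adds is the shorter argument, its formulation for arbitrary test sets, and the counterexample. The general formulation has a practical consequence: the learner need not parse its whole sample at each step. By Theorem 1, one parse per step is enough, provided that the schedule returns to every positive example infinitely often.
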